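# Asymptotically Exact Bayesian Filtering by Gaussian Message Passing for Dispersive Systems with Strongly Log-Concave Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accuracy guarantees for Gaussian filters usually require a nearly linear model or small noise. This paper identifies a regime in which neither the nonlinearity nor the noise has to vanish. We consider time-invariant systems whose nonlinearity, noise and sensors act coordinatewise, while a fixed orthogonal matrix $A$ mixes the coordinates between steps. The path posterior is assumed to be a product of uniformly smooth, strongly log-concave local factors. We prove that, as $A$ becomes more dispersive, an expectation propagation filter recovers the mean, the full covariance and the non-Gaussian coordinate marginals of the exact Bayes filter. The errors are normalized per coordinate and are uniform in time and dimension. For explicit deterministic matrices, such as a discrete Airy propagator, this holds on average over data whose law is shift invariant and satisfies a Poincaré inequality. For all but a fraction $e^{-\Omega(n^2)}$ of the $n\times n$ orthogonal matrices, it holds for every data sequence. We also prove that the filter equations have a unique solution and that a finite-memory iteration computes the estimate at a geometric rate.

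## I. Introduction

Bayesian filtering computes the distribution of the current state from the measurements received so far. For nonlinear or non-Gaussian models, practical filters usually replace this distribution by a Gaussian. The extended, unscented and posterior linearization filters do so by linearizing the model [2].

Cao et al. [1] asked what the optimal Gaussian approximation is and how a filter can attain it. Their NANO filter solves one optimization problem for prediction and another for the update. Each step is optimal given the previous Gaussian, but this does not make the output a good approximation of the exact filtering distribution. By [1, Lemma 1], the Gaussian with the largest expected log-likelihood under that distribution is the one with the exact posterior mean and covariance. We ask whether a filter that passes only Gaussian messages can compute this pair.

Existing filtering guarantees are largely perturbative. The error bound in [1] assumes nearly linear measurements and small noise. The comparisons with the Bayes filter in [3], [4] become small near linear Gaussian models. Expectation propagation (EP) [5]–[7] is known to be exact when abundant data make the posterior Gaussian [8].

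High-dimensional statistics suggests a different mechanism. Message passing can be Bayes optimal when the model matrix is random [9]–[12]. The multilayer analysis in [10], however, uses a fixed number of layers with independent random matrices. A time-invariant system applies one given matrix arbitrarily many times.

We show that dispersion can take the place of this randomness. Our results concern coordinatewise models mixed by an orthogonal matrix, under the convexity and smoothness conditions of Assumption 1. The contributions are as follows.

- The EP equations with one variance per message have exactly one solution. It is stable under errors and can be approximated with finite memory, with constants independent of dimension and horizon (Theorem 1).
- As dispersion increases, this solution recovers the mean, covariance and coordinate marginals of the Bayes filter, uniformly in time (Theorem 2). For a correctly specified model, the estimate is therefore asymptotically optimal among all estimators.
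- The theorem covers explicit deterministic systems under a homogeneity and concentration condition on the data. For most orthogonal matrices it needs no condition on the data, so it also covers Gibbs posteriors with arbitrary outliers.

Section II formulates the problem, and Section III constructs the filter. Section IV introduces the dispersion conditions. Section V proves exactness, and Section VI discusses related work and limitations.

**Notation:** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\langle a_i\rangle=n^{-1}\sum_{i=1}^n a_i$. The constant $C$ may change between occurrences, but never depends on the dimension $n$, the horizon $T$ or the data. We use two standard facts about a density $q\propto e^{-U}$ with $\nabla^2U\succeq aI$, $a>0$ [13], [14].

- **(F1)** It satisfies $\operatorname{Var}_q f\le a^{-1}\mathbb E_q|\nabla f|^2$, and its marginals are $a$-strongly log-concave. If $0\prec M_1\preceq\nabla^2U\preceq M_2$ for constant matrices, then $M_2^{-1}\preceq\operatorname{Cov}(q)\preceq M_1^{-1}$.
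- **(F2)** For any density $p$, $\frac a2W_2^2(p,q)\le D_{\rm KL}(p\|q)\le\frac1{2a}\mathbb E_p|\nabla\log(p/q)|^2$, where $W_2$ is the Wasserstein distance.

## II. Problem Statement

Consider the system
$$
x_{t+1}=A\big(\varphi(x_t)+\xi_t\big),\qquad y_t=g(x_t)+\zeta_t. \tag{1}
$$
Here $x_t\in\mathbb R^n$, the matrix $A$ is orthogonal, and $\varphi,g$ act coordinatewise. The initial state $x_0$ is known and is counted as the datum $y_0$. All noise coordinates are independent, and those of $\xi_t$ have density proportional to $e^{-\rho}$.

Let $\ell(x,y)$ be the negative log-likelihood of one sensor. Any other loss may be used in its place, which gives a Gibbs posterior as in [1, Section VI].

Fix the current time $T\ge1$, and put $u_t=A^\top x_{t+1}$. The posterior of $X=(x_1,\dots,x_T)$ is
$$
\pi(X)\propto e^{-H(X)},\qquad H(X)=\sum_{\alpha}\psi_\alpha(z_\alpha).
$$
The sum runs over the *sites* $\alpha=(t,i)$ of the *layers* $t=0,\dots,T$. For $0<t<T$,
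$$
z_\alpha=(x_{t,i},u_{t,i}),\qquad
\psi_\alpha(x,u)=\rho(u-\varphi(x))+\ell(x,y_{t,i})+\tfrac\kappa2(u^2-x^2).
$$
The end layers have one variable per site:
$$
\psi_{0,i}(u)=\rho(u-\varphi(x_{0,i}))+\tfrac\kappa2u^2,\qquad
\psi_{T,i}(x)=\ell(x,y_{T,i})-\tfrac\kappa2x^2 .
$$
The number $\kappa$ is arbitrary, since $|u_t|=|x_{t+1}|$ makes its terms cancel in $H$.

We call $x$ the *input* and $u$ the *output* of a site. Write $z_\alpha=B_\alpha X$. Each $B_\alpha$ has orthonormal rows, and $\sum_\alpha B_\alpha^\top B_\alpha=2I$.

**Assumption 1.** For some $\kappa$ and $0<c\le L$, all $\psi_\alpha$ are $C^3$ and satisfy $cI\preceq\nabla^2\psi_\alpha\preceq LI$ and $\|\nabla^3\psi_\alpha\|\le L$.

**Example 1 (Non-Gaussian sensors).** Let $\varphi(x)=ax$ with $|a|<1$, and let $\xi_t\sim\mathcal N(0,qI)$. Suppose that $\partial_x^2\ell$ and $\partial_x^3\ell$ are bounded and that $\inf\partial_x^2\ell>-(1-|a|)^2/q$. A Schur complement calculation verifies Assumption 1 with $\kappa=-(1-b)/q$, for $b\in(0,1)$ close to $|a|$. This includes the pseudo-Huber and logistic losses at any scale.

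**Example 2 (Nonlinear dynamics).** Let $\varphi$ and $\rho$ have bounded derivatives of orders one to three, with $\rho$ convex. Suppose that $\partial_x^2\ell$ and $\partial_x^3\ell$ are bounded and that $\inf\partial_x^2\ell>\sup|\rho'|\sup|\varphi''|$. Then a small $\kappa>0$ verifies Assumption 1. One instance is $\varphi(x)=3\sin x$ with standard logistic process noise and $y_t=x_t+\mathcal N(0,\frac14I)$.

Let $m_T$ and $P_T$ be the mean and covariance of $x_T$ under $\pi$. We address three questions.

- **Q1:** Which Gaussian equations should determine $(m_T,P_T)$, and can they be solved reliably?
- **Q2:** Which property of a fixed matrix $A$ makes these equations accurate?
- **Q3:** Does their error vanish uniformly in time?

## III. Gaussian Message Passing for Bayesian Filtering

This section answers **Q1**. Its results hold for every orthogonal $A$.

### A. The Moment Equations

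For a site $\alpha$, a vector $\mu$ and a positive diagonal matrix $\Gamma=\operatorname{diag}(\gamma)$, define
$$
\nu_\alpha(z)\propto\exp\Big\{-\psi_\alpha(z)-\tfrac12(z-\mu)^\top\Gamma(z-\mu)+h_\alpha^\top(z-\mu)\Big\}. \tag{2}
$$
The tilt $h_\alpha=h_\alpha(\mu,\gamma)$ is chosen so that $\nu_\alpha$ has mean $\mu$. By (F1), it exists and is unique. Integration by parts gives $h_\alpha=\mathbb E_{\nu_\alpha}\nabla\psi_\alpha$.

The unknowns are a path $\hat X=(\hat x_1,\dots,\hat x_T)$ and two positive numbers $\gamma_t^{\rm in},\gamma_t^{\rm out}$ for each $t=1,\dots,T$. Site $\alpha$ uses the mean $\mu_\alpha=B_\alpha\hat X$. The inputs of layer $t$ use the precision $\gamma_t^{\rm in}$, and the outputs of layer $t-1$ use $\gamma_t^{\rm out}$.

For these two families of variables, let $h_t^{\rm in},h_t^{\rm out}\in\mathbb R^n$ collect the tilts. Let $s_t^{\rm in},s_t^{\rm out}$ be their variances under (2), averaged over the $n$ sites. The equations are
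$$
h_t^{\rm in}+Ah_t^{\rm out}=0,\qquad
s_t^{\rm in}=s_t^{\rm out}=\frac1{\gamma_t^{\rm in}+\gamma_t^{\rm out}}. \tag{3}
$$
They say that the forward and backward Gaussian messages at $x_t$ have a product whose mean and average variance agree with both adjacent layers. These are the expectation consistent equations of [6], in the multilayer form of [10].

At a solution, define
$$
\Lambda_\alpha=\operatorname{Cov}(\nu_\alpha)^{-1}-\Gamma,\qquad
\hat\Sigma=\Big(\sum_\alpha B_\alpha^\top\Lambda_\alpha B_\alpha\Big)^{-1}.
$$
By (F1), $cI\preceq\Lambda_\alpha\preceq LI$. The filter reports $\hat x_T$, the last diagonal block $\hat P_T$ of $\hat\Sigma$, and the densities $\nu_{T,i}$. Since $\hat\Sigma^{-1}$ is block tridiagonal, a Riccati recursion gives $\hat P_T$. For quadratic $\psi_\alpha$, the pair $(\hat x_T,\hat P_T)$ is the output of the Kalman filter.

### B. Monotonicity

We need a sharpened Poincaré inequality. The argument is due to Cordero-Erausquin, Fradelizi and Maurey [15], who used the case $\mathbb E\nabla f=0$. See also [16].

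**Lemma 1.** If $\nabla^2U\succeq\operatorname{diag}(a_p)\succ0$, then every polynomial $f$ satisfies, under the density proportional to $e^{-U}$,
$$
\operatorname{Var}f\le\sum_p a_p^{-1}\Big[(\mathbb E\partial_pf)^2+\tfrac12\operatorname{Var}\partial_pf\Big].
$$

*Proof.* Rescale so that all $a_p=1$, and let $\mathcal L=\Delta-\nabla U\cdot\nabla$. For $v\in C_c^\infty$, Bochner's identity and (F1) give
$$
\mathbb E(\mathcal Lv)^2\ge\mathbb E\|\nabla^2v\|_F^2+\mathbb E|\nabla v|^2
\ge\sum_p\big[2\operatorname{Var}\partial_pv+(\mathbb E\partial_pv)^2\big].
$$
The functions $\mathcal Lv$ are dense among centered $L^2$ functions [15]. Hence
$$
\operatorname{Var}f=\sup_v\big\{2\mathbb E\nabla f\cdot\nabla v-\mathbb E(\mathcal Lv)^2\big\}.
$$
Insert the lower bound, and maximize separately over the mean and the centered part of each $\partial_pv$. ∎

Now consider one layer, with $d\in\{1,2\}$ variables per site. Let $s_p$ be the average variance of variable $p$, and introduce the coordinates
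$$
\theta_p=\gamma_ps_p .
$$
Put $\Theta=[c/(4L),\,1-c/(4L)]$. Vectors indexed by sites are measured in the norm $\langle|\cdot|^2\rangle^{1/2}$.

**Lemma 2 (Monotonicity of a layer).** For fixed means, $\gamma\mapsto\theta$ is a diffeomorphism from $(0,\infty)^d$ to $(0,1)^d$, and
$$
(1-\theta_p)/L\le s_p\le(1-\theta_p)/c. \tag{4}
$$
For $\theta\in\Theta^d$, every first-order variation satisfies
$$
Q:=\langle\delta\mu_i\cdot\delta h_i\rangle-\tfrac12\sum_p\delta\theta_p\,\delta\log s_p
\ \ge\ c_1\big|(\delta\mu,\delta\theta,\delta h,\delta\gamma,\delta\log s)\big|^2, \tag{5}
$$
where $c_1=c_1(c,L)>0$. On this set, $(h,\gamma,\log s)$ is a $C$-Lipschitz function of $(\mu,\theta)$.

*Proof.* By (F1), $(\gamma_p+L)^{-1}\le s_p\le(\gamma_p+c)^{-1}$, which is (4).

Let $\gamma$ range over a compact subset of $(0,\infty)^d$. Up to a constant, the variation of the log-density at site $i$ is
$$
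f_i=a_i\cdot(z-\mu_i)-\tfrac12\sum_p\delta\gamma_p(z_p-\mu_{ip})^2,\qquad a_i=\delta h_i+\Gamma\delta\mu_i .
$$
Thus $\delta\mu_i=\operatorname{Cov}(z,f_i)$ and $\delta s_p=\langle\operatorname{Cov}((z_p-\mu_{ip})^2,f_i)\rangle$. It follows that
$$
\langle\operatorname{Var}f_i\rangle=\langle a_i\cdot\delta\mu_i\rangle-\tfrac12\sum_p\delta\gamma_p\delta s_p .
$$
Substituting $\delta\theta_p=s_p\delta\gamma_p+\gamma_p\delta s_p$ into $Q$ gives
$$
Q=\langle\operatorname{Var}f_i\rangle-\sum_p\gamma_pE_p,\qquad
E_p=\langle\delta\mu_{ip}^2\rangle+\frac{\delta s_p^2}{2s_p}.
$$

Consider the test functions
$$
\chi_i=\sum_p(\gamma_p+c)\Big[\delta\mu_{ip}(z_p-\mu_{ip})+\frac{\delta s_p}{2s_p}(z_p-\mu_{ip})^2\Big],
$$
and put $E=\sum_p(\gamma_p+c)E_p$. Then $\langle\operatorname{Cov}(\chi_i,f_i)\rangle=E$, while Lemma 1 gives $\langle\operatorname{Var}\chi_i\rangle\le E$. By Cauchy–Schwarz, $\langle\operatorname{Var}f_i\rangle\ge E$. Therefore
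$$
Q\ge\frac{c}{c+\max_p\gamma_p}\,\langle\operatorname{Var}f_i\rangle .
$$

The two-sided Hessian bounds make each density (2) uniformly bounded below on the unit ball around its mean. Hence $\operatorname{Var}f_i\ge C^{-1}(|a_i|^2+|\delta\gamma|^2)$. The centered moments of (2) are uniformly bounded, so every variation on the right of (5) has norm at most $C|(a,\delta\gamma)|$. This proves (5) on compact sets of $\gamma$.

In particular, $\delta\mu=0$ and $\delta\theta=0$ force $\delta\gamma=0$, so $\gamma\mapsto\theta$ is a local diffeomorphism. By (4),
$$
\frac{c\,\theta_p}{1-\theta_p}\le\gamma_p\le\frac{L\,\theta_p}{1-\theta_p}.
$$
The map is therefore proper, hence a covering of a simply connected set, hence a diffeomorphism. The same bounds confine $\gamma$ to a fixed compact set when $\theta\in\Theta^d$.

Finally, combine (5) with $Q\le|(\delta\mu,\delta\theta)|\,|(\delta h,\delta\log s)|$ to obtain the Lipschitz bound. ∎

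### C. Convergence Analysis

Use the variables $\omega_t=(\hat x_t/\sqrt n,\theta_t)\in\mathbb R^n\times\Theta$. Assign $\theta_t$ to the inputs of layer $t$ and $1-\theta_t$ to the outputs of layer $t-1$. Lemma 2 then determines all precisions. Define
$$
\mathcal F(\omega)_t=\Big(\frac{h_t^{\rm in}+Ah_t^{\rm out}}{\sqrt n},\ \frac12\log\frac{s_t^{\rm out}}{s_t^{\rm in}}\Big).
$$

**Algorithm 1.** Start from $\omega_t=(0,\frac12)$. Repeat $\omega\leftarrow\mathcal T\omega$, where $\mathcal T\omega$ is $\omega-\eta\mathcal F(\omega)$ with each $\theta_t$ clipped to $\Theta$.

For each layer, an iteration needs two products with $A$ or $A^\top$. It also needs integrals and equations in at most two variables, which we take to be solved exactly.

**Theorem 1.** Under Assumption 1, there are $\eta>0$, $\lambda\in(0,1)$ and $C$, depending only on $c$ and $L$, with the following properties.

(a) Equations (3) have exactly one solution. Its precisions lie in $[c,L]$.

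(b) Take any path and any precisions in $[c,L]$, with residuals
$$
R_t=\frac{|h_t^{\rm in}+Ah_t^{\rm out}|}{\sqrt n}+|s_t^{\rm in}-s_t^{\rm out}|+|\gamma_t^{\rm in}s_t^{\rm in}+\gamma_t^{\rm out}s_t^{\rm out}-1|.
$$
Their parameters $(\mu,h,\gamma)$ in layer $t$ lie within $C\sum_j\lambda^{|j-t|}R_j$ of those of the solution.

(c) After $k$ iterations of Algorithm 1, the estimate $\hat x_T^{(k)}$ depends only on the data $y_t$ with $t\ge T-k$. Moreover,
$$
\frac{|\hat x_T^{(k)}-\hat x_T|}{\sqrt n}\le C\lambda^k\Big(1+\max_t\langle|\nabla\psi_{t,i}(0)|^2\rangle^{1/2}\Big).
$$

*Proof.* The product $\delta\omega\cdot\delta\mathcal F$ is the sum of the quantities $Q$ over all layers. By Lemma 2, $\mathcal F$ is strongly monotone and Lipschitz on the convex set $(\mathbb R^n\times\Theta)^T$. Thus, for a small $\eta$, the map $\mathcal T$ is a contraction with a factor $\lambda_0(c,L)<1$. Let $\omega^*$ be its fixed point.

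By (4), the second component of $\mathcal F_t$ is negative when $\theta_t$ is the left endpoint of $\Theta$, and positive at the right endpoint. Clipping is therefore inactive at $\omega^*$. So $\mathcal F(\omega^*)=0$, which gives (3).

Conversely, at any solution of (3), we have $\gamma_t^{\rm out}=1/s_t^{\rm in}-\gamma_t^{\rm in}\in[c,L]$ by (F1), and likewise $\gamma_t^{\rm in}\in[c,L]$. Precisions in $[c,L]$ give
$$
\theta_p\in\Big[\frac c{c+L},\frac L{c+L}\Big]\subset\Theta .
$$
Every solution is thus a fixed point of $\mathcal T$. This proves (a).

The component $(\mathcal T^k\omega)_t$ depends only on the $\omega_j$ with $|j-t|\le k$. Apply the contraction property to two points that are made equal outside this window. This gives
$$
|(\mathcal T^{k+1}\omega)_t-(\mathcal T^k\omega)_t|\le\eta\lambda_0^k\sum_{|j-t|\le k}|\mathcal F(\omega)_j|. \tag{6}
$$

For (b), set $\theta_t=\gamma_t^{\rm in}s_t^{\rm in}$. Replacing each $\gamma_t^{\rm out}s_t^{\rm out}$ by $1-\theta_t$ changes it by at most $R_t$. Lemma 2 then gives $|\mathcal F(\omega)_t|\le C(R_t+R_{t+1})$, with $R_{T+1}=0$. Sum (6) over $k$ and apply Lemma 2 again.

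For (c), note that $|h_\alpha|=|\mathbb E_{\nu_\alpha}\nabla\psi_\alpha|\le|\nabla\psi_\alpha(0)|+C$ at the starting point. Sum the tail of (6), and take any $\lambda\in(\lambda_0,1)$. The memory claim holds because $\mathcal F_t$ uses only layers $t-1$ and $t$. ∎

## IV. Dispersive Dynamics

This section answers **Q2**. For an $n\times n$ matrix $W$, put
$$
[W]=\frac1n\sum_{a,b}W_{ab}^4 .
$$
If $\|W\|\le1$, a small value of $[W]$ means that most columns have no large entry. A *mask* is a traceless diagonal matrix of norm at most one. A *masked propagator* is a product
$$
W=A^{k_0}D_1A^{k_1}\cdots D_rA^{k_r},
$$
where $r\ge0$, the $D_j$ are masks, and the $k_j$ are nonzero integers. Its length is $\sum_j|k_j|$.

**Definition 1.** Let $A$ be orthogonal and let $N\ge1$ be an integer.

- $A$ is *$N$-dispersive* if it is circulant and $|(A^k)_{ab}|\le1/N$ for all $a,b$ and $1\le k\le N$.
- $A$ is *$N$-mixing* if $[W]\le1/N$ for every masked propagator of length at most $N$.

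Either property implies $n\ge N$.

**Example 3 (Explicit matrices).** For a prime $n>3$, let $A$ be the circulant matrix with Fourier symbol $e^{2\pi\mathrm ik^3/n}$. This discrete Airy propagator is real and orthogonal. Weil's bound for cubic exponential sums [17] shows that the entries of $A^j$ are at most $2/\sqrt n$ in modulus for $0<j<n$. Hence $A$ is $N$-dispersive for $N\le\sqrt n/2$.

Another example is $A=\exp\{\tau(S-S^\top)/2\}$, where $S$ is the cyclic shift. It describes transport discretized by centered differences. The entries of $A^k$ are periodizations of the Bessel values $J_j(k\tau)$, and $|J_j(x)|\le0.79x^{-1/3}$ [18]. For fixed $\tau\ge N^3$, this matrix is $N$-dispersive for all large $n$.

**Proposition 1.** For each $N$ there is $c_N>0$ such that, for large $n$, a Haar orthogonal matrix is $N$-mixing with probability at least $1-e^{-c_Nn^2}$.

*Proof.* First fix the exponents and the masks. For independent diagonal matrices $S_1,S_2$ of random signs,
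$$
[W]=\mathbb E_{S_1,S_2}\,n^{-1}\operatorname{Tr}(S_1WS_2W^\top S_1WS_2W^\top).
$$
This product alternates nonzero powers of $A$ with bounded matrices whose normalized traces tend to zero. Asymptotic freeness of Haar orthogonal and deterministic matrices [19] says that the expected normalized trace of such a product tends to zero. By passing to subsequences, this applies to every sequence of masks. Hence $\mathbb E[W]\to0$ uniformly in the masks.

For matrices of norm at most one, $|[W]-[W']|\le4\|W-W'\|_F/\sqrt n$. So $[W]$ is a $4N/\sqrt n$-Lipschitz function of $A$ in the Frobenius norm. On each component of the orthogonal group, a $1$-Lipschitz function exceeds its mean by $u$ with probability at most $Ce^{-nu^2/C}$ [20]. Therefore $\Pr\{[W]>1/(2N)\}\le e^{-2c_Nn^2}$ for large $n$.

A $1/(8N^2)$-net of the masks in operator norm has at most $(24N^2)^n$ points. A union bound over the nets and the exponents completes the proof. ∎

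A dispersive matrix need not be mixing, since specially chosen masks may refocus it. The next assumption prevents the data from producing such masks.

**Assumption 2.** The potentials have the form $\psi_{t,i}(z)=\psi_t(z,y_{t,i})$, with gradient and Hessian in $z$ that are $L$-Lipschitz in $y_{t,i}$. The law of $y=(y_0,\dots,y_T)$ is invariant under simultaneous cyclic shifts of $i$. It satisfies $\operatorname{Var}f\le K\,\mathbb E|\nabla f|^2$.

Suppose that (1) has $x_0=0$, $\sup|\varphi'|<1$, Lipschitz $g$, and fixed log-concave laws for the coordinates of $\xi_t$ and $\zeta_t$. Then the two conditions on the law hold, with $K$ independent of $n$ and $T$. Indeed, $y$ is a uniformly Lipschitz function of independent scalar log-concave variables, and Poincaré inequalities tensorize. If $\varphi$ is only Lipschitz, the same argument gives a $K$ that depends on $T$.

**Lemma 3.** Let $A$ be $N$-dispersive. Let the masks $D_1,\dots,D_r$ be $C$-Lipschitz functions, in Frobenius norm, of a random element with Poincaré constant $C$. Suppose that their joint law is shift invariant. Then, for fixed exponents, $\mathbb E[W]\to0$ as $N\to\infty$, uniformly in $n$.

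*Proof.* For $r=0$, we have $[W]\le N^{-2}$ once $N\ge|k_0|$. For $r\ge1$, let $\delta\le1$ bound $\mathbb E[U]$ for all masked propagators $U$ that are subproducts of $W$ with fewer masks. By induction, it suffices to show that $\mathbb E[W]\le C\sqrt\delta$.

Split $W=U_jD_jV_j$ at each mask. The chain rule gives
$$
|\nabla W_{ab}|^2\le C\sum_j\sum_l(U_j)_{al}^2(V_j)_{lb}^2. \tag{7}
$$
Applying the Poincaré inequality to $f$ and to $(f-\mathbb Ef)^2$ gives $\mathbb E(f-\mathbb Ef)^4\le C\,\mathbb E|\nabla f|^4$. The rows and columns of $V_j$ have norm at most one, so (7) and Cauchy–Schwarz yield
$$
\mathbb E[W-\mathbb EW]\le C\sum_j\mathbb E[U_j]\le C\delta .
$$

The matrix $\mathbb EW$ is circulant. Each of its entries therefore equals $n^{-1}\mathbb E\operatorname{Tr}(D_1Z)$, where
$$
Z=A^{k_1}D_2\cdots D_rA^{k_r}S^bA^{k_0}
$$
for some power $S^b$ of the shift. Shift invariance and tracelessness give $\mathbb ED_1=0$. The square of the entry is thus at most $n^{-1}\sum_a\operatorname{Var}Z_{aa}$.

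Apply (7) to $Z$. Each left factor is a masked propagator with fewer masks, so Cauchy–Schwarz bounds this average by $C\sqrt\delta$. Since $\|\mathbb EW\|\le1$, we get $[\mathbb EW]\le C\sqrt\delta$. ∎

## V. Theoretical Analysis

We now answer **Q3**. Let $\pi_\alpha$ be the exact posterior law of $z_\alpha$.

**Theorem 2 (Asymptotic exactness).** Suppose that Assumption 1 holds, and define
$$
\mathcal E_T=\frac{|\hat x_T-m_T|^2}n+\frac{\|\hat P_T-P_T\|_F^2}n+\frac1n\sum_{i=1}^nD_{\rm KL}(\pi_{T,i}\|\nu_{T,i}).
$$
For every $\varepsilon>0$ there is an $N$, depending only on $\varepsilon,c,L$ and, in case (ii), on $K$, such that the following hold for all $n$ and $T$.

(i) If $A$ is $N$-mixing, then $\mathcal E_T\le\varepsilon$ for every data sequence.

(ii) If $A$ is $N$-dispersive and Assumption 2 holds, then $\mathbb E\,\mathcal E_T\le\varepsilon$.

We treat both cases together, regarding the data as fixed in case (i). A family $(e_i)$ indexed by the sites of a layer is called *negligible* if $\mathbb E\langle|e_i|^2\rangle\to0$ as $N\to\infty$. The convergence must be uniform over $n$, $T$, the layer, and all models satisfying the hypotheses.

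### A. The Rest of the System Acts as a Gaussian

Write $\pi_\alpha\propto e^{-\psi_\alpha-F_\alpha}$. Here $e^{-F_\alpha}$ is the marginal in $z_\alpha$ of $e^{-H^c}$, and $H^c$ is $H$ with site $\alpha$ removed. The next lemma shows that $F_\alpha$ is nearly quadratic.

**Lemma 4.** For each layer $t$ there is a diagonal matrix $\Gamma_t$, with diagonal entries in $[c,L]$, such that $\nabla^2F_\alpha(z_\alpha)-\Gamma_t$ is negligible for $z_\alpha\sim\pi_\alpha$. It may depend on the data, but not on $i$.

*Proof.* We treat a layer with both variables. For an end layer, omit the missing one. Write $B=B_\alpha$, $\Pi=I-B^\top B$, $M=\nabla^2H$ and $M^c=\nabla^2H^c$. Then
$$
2cI\preceq M\preceq2LI,\qquad \Pi M=\Pi M^c,\qquad M^c\succeq cI,\qquad BM^cB^\top\preceq LI .
$$
Differentiation gives
$$
\nabla^2F_\alpha(z)=\mathbb E_\pi\{BM^cB^\top\mid z\}-\operatorname{Cov}_\pi(B\nabla H^c\mid z). \tag{8}
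$$
Together with (F1), this shows that $cI\preceq\nabla^2F_\alpha\preceq LI$.

*Step 1: A series for the covariance.* Let $X_\tau$ be the stationary solution of
$$
dX=-\nabla H(X)\,d\tau+\sqrt2\,d\beta,
$$
where $\beta$ is a two-sided Brownian motion. Let $Y$ solve the equation with its right side multiplied by $\Pi$, starting from $Y_0=X_0$. Given the data and $z=BX_0$, the process $Y$ is stationary for $\pi(\cdot\mid z)$. Denote its generator by $\mathcal L$.

On this affine subspace, the Helffer–Sjöstrand formula [21] states that
$$
\operatorname{Cov}(f_1,f_2)=\mathbb E\big\{\Pi\nabla f_1\cdot(-\mathcal L+\Pi M\Pi)^{-1}\Pi\nabla f_2\big\}.
$$
Put $G=I-M/(2L)$, so that $\|G\|\le1-c/L$. Expand the inverse around $(2L-\mathcal L)^{-1}$. The operator $2L(2L-\mathcal L)^{-1}$ is the transition kernel of $Y$ over an exponential time. Hence the covariance in (8) is $(2L)^{-1}\sum_{k\ge0}\mathbb E\{\mathcal J_k(Y)\mid z,y\}$, where
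$$
\mathcal J_k(Y)=BM(Y_0)\,\Pi G(Y_{\tau_1})\cdots\Pi G(Y_{\tau_k})\,\Pi M(Y_{\tau_{k+1}})B^\top .
$$
The $\tau_j$ are the arrival times of an independent Poisson process of rate $2L$. Also $\|\mathcal J_k\|\le C(1-c/L)^k$.

In Steps 2 and 3, we fix $k$ and condition on the $\tau_j$. Constants may depend on $k$, but not on these times.

*Step 2: The matrix $\mathcal J_k(X)$ is nearly diagonal and nearly independent of $i$.* Replace each block $x_j$ of the path by $A^{-j}x_j$. Site $(t,i)$ then reads the component along $o=A^{-t}e_i$ of blocks $t$ and $t+1$. The Hessian of layer $l$ acts on blocks $l$ and $l+1$, with entries in the algebra
$$
\mathcal D_l=\{A^{-l}DA^l:\ D\text{ diagonal}\}.
$$
Call a traceless element of $\mathcal D_l$ a *letter* of layer $l$. A *past word* is a nonempty product of letters in which neighbors belong to different layers and the rightmost letter belongs to a layer $l<t$.

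To multiply a past word on the left by $D\in\mathcal D_l$, first merge $D$ with the leftmost letter if that letter lies in $\mathcal D_l$. Then split the resulting leftmost factor into a scalar and a letter. The product is a combination of past words and possibly a scalar. A scalar can occur only if the original word is a single letter of layer $l$, and hence only if $l<t$.

Expanding $\mathcal J_k(X)$ in this way produces boundedly many words, all in layers within bounded distance of $t$. Their letters are obtained from Hessian entries by multiplication and centering.

For such a word $w$ and a nearby layer $l$, the coordinates of $wo$ in the basis of layer $l$ form column $i$ of $A^lwA^{-t}$. Up to a bounded factor, this matrix is a masked propagator, or a mask times one. The same is true of $A^lA^{-t}$ when $l\ne t$. We conclude that:

$(*)$ The largest coordinate of $wo$ in the basis of a nearby layer is negligible. So is the largest coordinate of $o$ in the basis of a nearby layer other than $t$.

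In case (i), this follows from Definition 1. In case (ii), strong convexity makes $X_\tau$ uniformly Lipschitz in $y$ and in $\beta$, the latter in the Cameron–Martin norm. The letters are then bounded Lipschitz functions of $(y,\beta)$, a pair that satisfies a Poincaré inequality. Their joint law is shift invariant because $A$ commutes with shifts. So Lemma 3 applies.

Call a vector *standard* if, up to a negligible error, its blocks are $(w_j+a_j)o$. Here each $w_j$ is a combination of past words, the $a_j$ are scalars with $a_j=0$ for $j>t$, and neither depends on $i$. Let $e_{\rm in}=(1,0)^\top$. We have four facts.

1. The vector $M^cB^\top e_{\rm in}$ is standard, because only layer $t-1$ contributes to it.
2. The projection $\Pi$ maps a standard vector to a standard vector with $a_t=0$. Indeed, $o^\top w_jo$ is negligible by $(*)$.
3. The matrices $M$ and $G$ map standard vectors with $a_t=0$ to standard vectors. The remaining scalars meet only layers $l<t$, and new scalars arise only from those layers. Such layers act only on blocks $j\le t$.
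4. The matrix $B$ maps a standard vector to $(a_t,0)^\top$, up to a negligible error.

Thus the first columns of $BM^cB^\top$ and of $\mathcal J_k(X)$ each have the form $(a,0)^\top$ up to a negligible error, with $a$ independent of $i$. Exchanging past and future treats the second columns.

*Step 3: Replacing $Y$ by $X$.* The difference $\Pi(X_\tau-Y_\tau)$ has no noise term. Strong convexity gives
$$
|\Pi(X_\tau-Y_\tau)|\le2L\int_0^\tau e^{-2c(\tau-r)}|BX_r-BX_0|\,dr .
$$
Stationarity and (F1) then give $\mathbb E|X_\tau-Y_\tau|^2\le C$.

Write $\mathcal J_k(Y)-\mathcal J_k(X)$ as a telescoping sum, keeping the factors evaluated at $X$ on the right. Every Hessian is adjacent to $\Pi$, so site $\alpha$ contributes nothing to it. For a given column, each term is therefore at most
$$
C\,|X_{\tau_j}-Y_{\tau_j}|\ \max_{\alpha'\ne\alpha}|B_{\alpha'}v| ,
$$
where $\tau_0=0$. For the first column, $v$ is either $B^\top e_{\rm in}$ or a standard vector with $a_t=0$. The maximum is negligible by $(*)$, and the second column is symmetric. Cauchy–Schwarz makes the difference small in mean. Since it is bounded, it is negligible.

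*Step 4: Concentration.* Truncate the series at $k_0$. Steps 2 and 3 give a diagonal random matrix $\tilde\Gamma_t$, the same for all $i$, such that
$$
\nabla^2F_\alpha(z_\alpha)=\mathbb E\{\tilde\Gamma_t\mid z_\alpha,y\}+O\big((1-c/L)^{k_0}\big)+\text{negligible}.
$$
Its entries are polynomials in layer averages of products of Hessian entries. They are thus $C/\sqrt n$-Lipschitz in the $X_{\tau_j}$, with $C$ depending on $k_0$.

For fixed future noise, $X_\tau$ is $1$-Lipschitz in $X_0$. By (F1), the conditional variance of $\mathbb E\{\tilde\Gamma_t\mid X_0,y\}$ given $y$ is at most $C/n\le C/N$. We may therefore replace $\mathbb E\{\tilde\Gamma_t\mid z_\alpha,y\}$ by $\mathbb E\{\tilde\Gamma_t\mid y\}$.

Clip its diagonal entries to $[c,L]$, which cannot increase the error. Letting $k_0$ grow slowly with $N$ completes the proof. ∎

### B. Proof of Theorem 2

*Means and marginals.* We test (3) at the exact posterior mean path, with the precisions of Lemma 4. Put $\mu_\alpha=\mathbb E_\pi z_\alpha$ and $\bar h_\alpha=\mathbb E_\pi\nabla\psi_\alpha=-\mathbb E_\pi\nabla F_\alpha$. Lemma 4 and the Poincaré inequality for $\pi_\alpha$ give
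$$
\nabla F_\alpha(z)=\Gamma_t(z-\mu_\alpha)-\bar h_\alpha+e_\alpha(z), \tag{9}
$$
where $e_\alpha(z_\alpha)$ is negligible.

By (F2), $\pi_\alpha$ is at negligible $W_2$ distance from the density (2) with tilt $\bar h_\alpha$. The mean of that density is therefore close to $\mu_\alpha$. By (F1), the mean is a strongly monotone function of the tilt, so $h_\alpha(\mu_\alpha,\gamma)-\bar h_\alpha$ is negligible. A second use of (F2) shows that the variances of $\nu_\alpha$ and $\pi_\alpha$ differ negligibly.

Three exact identities now control the three terms of $R_t$.

- The identity $\mathbb E_\pi\nabla_{x_t}H=0$ reads $\bar h_t^{\rm in}+A\bar h_t^{\rm out}=0$.
- Orthogonality gives $\operatorname{Tr}\operatorname{Cov}_\pi(x_t)=\operatorname{Tr}\operatorname{Cov}_\pi(u_{t-1})$.
- Integration by parts gives $\operatorname{Tr}\operatorname{Cov}_\pi(x_t,\nabla_{x_t}H)=n$, that is,
$$
\langle\operatorname{Cov}_\pi(x_{t,i},\partial_x\psi_{t,i})\rangle+\langle\operatorname{Cov}_\pi(u_{t-1,i},\partial_u\psi_{t-1,i})\rangle=1 .
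$$

To use the last identity, integrate by parts in one site and apply (9):
$$
\operatorname{Cov}_\pi(z_p,\partial_p\psi_\alpha)=1-\gamma_p\operatorname{Var}_\pi z_p-\operatorname{Cov}_\pi(z_p,e_{\alpha,p}).
$$
Hence $\sup_t\mathbb ER_t^2\to0$ as $N\to\infty$.

By Theorem 1(b), the tested parameters differ negligibly from those of the solution. This proves the claim for the mean. By (9), the gradient of $\log(\pi_\alpha/\nu_\alpha)$ is then negligible at the solution as well. Fact (F2) proves the claim for the marginals.

*Covariance.* Draw an independent vector $b\sim\mathcal N(0,\sigma^2I_n)$ with $\sigma\le1$, and replace $\psi_{T,i}(x)$ by $\psi_{T,i}(x)-b_ix$. Let $m_T(b)$ and $P_T(b)$ be the resulting posterior moments.

The hypotheses persist when $b$ is counted as data, with $L+1$ and $\max(K,1)$ in place of $L$ and $K$. Let $\varepsilon_1\ge N^{-1/2}$ bound the normalized root mean square error of the mean for these models. By the first part, we may take $\varepsilon_1\to0$ as $N\to\infty$.

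Test the tilted equations at $\hat X+\hat\Sigma\bar b$, where $\bar b=(0,\dots,0,b)$, keeping the original precisions. At fixed $(\mu,\gamma)$, the change of potential subtracts $b_i$ from $h_{T,i}$ and leaves (2) unchanged. Also $\partial h_\alpha/\partial\mu=\Lambda_\alpha$. The first-order terms in the first equation of (3) therefore cancel.

The second derivatives of the tilts and variances with respect to $\mu$ are bounded, since they are polynomials in bounded cumulants and inverse covariances. Each $B_\alpha\hat\Sigma\bar b$ is centered Gaussian with variance at most $C\sigma^2$. So the Taylor remainders are $O(\sigma^2)$ in root mean square. The first-order change of an average variance has the form $v\cdot b$ with $|v|\le C/\sqrt n$. Thus
$$
(\mathbb ER_t^2)^{1/2}\le C(\sigma^2+n^{-1/2}).
$$

Choose $\sigma^2=\varepsilon_1$, and put $f(b)=m_T(b)-\hat x_T-\hat P_Tb$. Theorem 1(b) and the definition of $\varepsilon_1$ give $\mathbb E|f(b)|^2\le Cn\varepsilon_1^2$. Gaussian integration by parts and Bessel's inequality give
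$$
\|\mathbb E_bP_T(b)-\hat P_T\|_F^2=\sigma^{-4}\|\mathbb E_bf(b)b^\top\|_F^2\le\sigma^{-2}\,\mathbb E_b|f(b)|^2 .
$$

Finally, for symmetric $W$, the derivative of $\operatorname{Tr}(WP_T(rb))$ with respect to $r$ is
$$
\operatorname{Cov}\big(b^\top x_T,\ (x_T-m_T(rb))^\top W(x_T-m_T(rb))\big).
$$
By (F1), its modulus is at most $C|b|\,\|W\|_F$. Hence $\|P_T(b)-P_T\|_F\le C|b|$. Combining these bounds gives $\mathbb E\|P_T-\hat P_T\|_F^2\le Cn\varepsilon_1$. ∎

**Corollary 1 (Bayes optimality).** In either case of Theorem 2, suppose that the data come from (1) and that $\ell$ is the true negative log-likelihood. Then, for every $T$,
$$
\frac1n\mathbb E|x_T-\hat x_T|^2\le\inf_{\tilde x}\frac1n\mathbb E|x_T-\tilde x(y)|^2+\varepsilon,
$$
where the infimum is over all measurable estimators.

*Proof.* The infimum is attained by $m_T$, and $x_T-m_T$ is orthogonal to $m_T-\hat x_T$. ∎

## VI. Discussions

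**Comparison with the NANO filter:** Dispersion does not make the posterior Gaussian, and it does not make every Gaussian filter exact. Take Example 1 with $a=0$ and $\ell(x,y)=\sqrt{1+(y-x)^2}$. The posterior and the NANO update then split into scalar problems.

Let $\mu(y)$ be the exact mean, $\mu_{\rm N}(y)$ the NANO mean, and $\Delta(y)$ the minimized KL divergence. The envelope theorem gives
$$
\Delta'(y)=\big(\mu_{\rm N}(y)-\mu(y)\big)/q .
$$
The posterior is not Gaussian, so $\Delta>0$. The loss becomes affine as $y\to\infty$, so $\Delta(y)\to0$. The two means therefore differ on an open set.

Consequently, the NANO filter has a positive excess error per coordinate, the same for all $n$, $T$ and $A$. Linearization filters also have one, since they are affine in $y$ here, while $\mu$ is bounded and nonconstant.

**Message passing:** Equations (3) come from [5]–[7], [9], [10], and removing one site is the cavity method [22]. The analyses in [9], [10] describe the iterates for Haar matrices, and relate them to the Bayes risk through replica predictions. Such predictions are proved in [11] for Gaussian designs, and in [12] for one rotationally invariant layer at high temperature.

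That deterministic orthogonal matrices can behave like random ones was proposed in [23]. Rigorous forms include freeness under random signed permutations [24] and universality of regularized regression for nearly deterministic designs [25]. The concentration and net argument in Proposition 1 is standard. To our knowledge, the new results are the global monotonicity behind Theorem 1 and the time-uniform comparison with the exact posterior for a single, repeatedly used matrix.

**Limitations:** Assumption 1 excludes multimodal posteriors. It also excludes nonlinear $\varphi$ combined with Gaussian process noise. The mixing matrix must be orthogonal, and the errors are averaged over coordinates. We have not estimated how large $N$ must be for a given accuracy.

## VII. Conclusion

For coordinatewise systems with smooth, strongly log-concave local factors and sufficiently dispersive orthogonal dynamics, Gaussian message passing computes the mean and covariance of the Bayes filter to any prescribed accuracy per coordinate. The guarantee is uniform in time, under the conditions on the matrix and data in Theorem 2. Dispersion makes the influence of the rest of the system on each site nearly Gaussian. Monotonicity of the filter equations then prevents the remaining errors from accumulating.
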